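# The sample complexity of greedily trained optimizers grows as the square root of their depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned alternating scheme replaces each subproblem solve by a network, and greedy training fits these networks one after another on a single set of problem instances. We determine how many instances this requires. Suppose there are $K$ networks of $d$ bits each and that, whatever the earlier networks are, some choice of the next one has expected subproblem error at most $\varepsilon$. Then, up to logarithmic factors, $d\sqrt K/\varepsilon$ instances are necessary and sufficient to reach average error $O(\varepsilon)$. Empirical risk minimization, greedy or end-to-end, can need $dK/\varepsilon$. The main result is the lower bound, which holds for every training rule on convex problems with quadratic coupling and quadratic growth. The same construction gives an unconditional $\Omega(\sqrt k)$ lower bound for answering $k$ adaptive statistical queries when the prior is known and the analyst is public and deterministic. This settles, up to logarithms, the dependence on $k$ in Elder's Bayesian model of adaptive data analysis.

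## 1 Introduction

We study families of convex problems with two variable blocks,

$$F_y(x,z)=f_y(x)+\tfrac12\|Ax+Bz\|^2+g_y(z),\tag{1}$$

indexed by an instance $y$ drawn from an unknown distribution $P$. Alternating minimization treats one block at a time:

$$x^{k+1}\in\arg\min_x F_y(x,z^k),\qquad z^{k+1}\in\arg\min_z F_y(x^{k+1},z).\tag{2}$$

Häusner et al. (2026) replace the two solves in (2) by networks with separate weights in every iteration. They bound the optimality gap by a weighted sum of subproblem errors and train each network on its own error, with the earlier networks frozen. All networks are trained on the same $N$ instances. The complexity term in their generalization bound is a sum over the iterations, and they report that the resulting bound on the gap is vacuous in both of their experiments.

This raises the question of how much data depth really costs. A single network of $d$ bits can be trained to error $O(\varepsilon)$ from $O(d/\varepsilon)$ instances. Since every instance supplies one subproblem to each network, one might hope that the same number serves all $K$ networks. However, the later subproblems are produced by networks that were fitted to those instances. Using fresh data for each network avoids this dependence and multiplies the cost by $K$.

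We show that the correct factor is $\sqrt K$. Our contributions are the following.

- In Section 3, we show that empirical risk minimization can need $\Omega(dK/\varepsilon)$ instances (Proposition 1), while a randomized form of greedy training needs $\tilde O(d\sqrt K/\varepsilon)$ (Theorem 1). Both results adapt known tools.
- In Section 4, we prove our main result: **every** training rule needs $\tilde\Omega(d\sqrt K/\varepsilon)$ instances (Theorem 2). The rule may be end-to-end, randomized and computationally unbounded, and it is judged only by the final optimality gap.
- In Section 5, we deduce that adaptive data analysis requires $\Omega(\sqrt k)$ samples even when the analyst has no private information (Theorem 3). In Section 6, we show that the $\sqrt K$ cost already arises when each iteration chooses between two step sizes.

The difficulty in the lower bound is that a training rule knows its training objectives completely. Before fixing the first network, it can simulate every continuation of the scheme. Existing lower bounds for data reuse depend on keeping future queries secret, so a different construction is needed.

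## 2 Related work

### 2.1 Data-driven optimization

**Greedy training.** Fahy et al. (2024) train preconditioners one iteration at a time. They obtain convergence on unseen problems by regularizing toward gradient descent. Häusner et al. (2026) train subproblem solvers in the same order and use a PAC-Bayes argument with a random-walk prior. Neither work gives a lower bound on the amount of training data.

**Generalization and depth.** Sambharya and Stellato (2024) and Sucker et al. (2024) derive PAC-Bayes guarantees for learned optimizers, and Ranjan et al. (2026) treat distribution shift. Gupta and Roughgarden (2017) bound the complexity of tuning a step size by uniform convergence. For piecewise quadratic, possibly discontinuous objectives, Sharma (2026) proves fat-shattering lower bounds that are linear in the horizon for one step size and quadratic for a schedule. Such bounds concern all parameter sequences at once, whereas greedy training has to find only one good sequence.

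### 2.2 Adaptive data analysis

**Upper bounds.** Dwork et al. (2015) showed that differential privacy permits data reuse. Bassily et al. (2016) answer $k$ adaptive minimization queries over $2^d$ candidates, to additive error $\varepsilon$, from $\tilde O(d\sqrt k/\varepsilon^2)$ samples. Theorem 1 is a multiplicative version of their result. It combines the exponential mechanism (McSherry and Talwar, 2007), composition (Dwork et al., 2010), and a transfer argument in the spirit of Feldman and Steinke (2017) and Steinke and Ullman (2017b). Proposition 1 adapts the overfitting attack of Blum and Hardt (2015).

**Lower bounds.** Hardt and Ullman (2014) and Steinke and Ullman (2015) proved polynomial lower bounds, the latter of order $\sqrt k$. Their analyst knows the distribution and holds secret randomness. Elder (2016) objected to this asymmetry and proposed a model in which both parties share a prior. He showed that a large family of mechanisms needs about $k^{1/4}$ samples there. Nissim et al. (2023) removed the analyst's knowledge of the distribution for efficient mechanisms, assuming public-key cryptography. Livni (2024) treated gradient descent as the analyst, under restrictions on the mechanism. We know of no earlier unconditional polynomial lower bound against all mechanisms in the symmetric setting.

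**Ideas we build on.** Excluding sample points whose score becomes too large is the principle of interactive fingerprinting codes (Steinke and Ullman, 2015). Beta priors were used for private selection by Steinke and Ullman (2017a). Undoing bad steps by rewinding comes from interactive coding (Schulman, 1996). The new ingredients are a distribution that performs the exclusion itself while keeping a product posterior, and a rewinding rule whose thresholds grow with time.

## 3 Learned scheme

A *stage* is one learned subproblem solve, so an outer iteration has at most two stages. There are $K$ stages, and stage $k$ has weights $\Theta^k\in\{0,1\}^{d_k}$. Unless stated otherwise, $d_k=d$. The architecture is arbitrary and fixed.

For a prefix $\tau=\Theta^{1:k}$, run the scheme on instance $y$ with these weights. Let $\Delta_y(\tau)$ be the objective value after stage $k$ minus the minimum of the subproblem at that stage. We assume that these errors are bounded and normalize them to $0\le\Delta_y\le1$. Define the risk and the average risk by

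$$R(\tau):=\mathbb E_{y\sim P}\,\Delta_y(\tau),\qquad \bar R(\Theta):=\frac1K\sum_{k=1}^K R(\Theta^{1:k}).$$

We write $\tau\theta$ for the prefix $\tau$ extended by $\theta$. A *training rule* is any map, possibly randomized, from $N$ independent instances $y_1,\dots,y_N\sim P$ to weights $\Theta=\Theta^{1:K}$.

The following assumption says that the networks are expressive enough for their subproblems.

**Assumption 1 (Stagewise approximation).** For every prefix $\tau$ of length less than $K$, there is a $\theta$ with $R(\tau\theta)\le\varepsilon$.

With unlimited data, greedy training then has risk at most $\varepsilon$ at every stage.

We say that *quadratic growth* holds with constant $\mu>0$ if every iterate $(x,z)$ satisfies

$$\frac\mu2\inf_{(x^*,z^*)\in\arg\min F_y}\|B(z-z^*)\|^2\le F_y(x,z)-F_y^*.$$

Our first lemma shows that convexity and quadratic growth place no restriction on the pattern of errors.

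**Lemma 1 (Realization).** *For all $d,K\ge1$, there is a learned scheme with $K$ outer iterations, one $d$-bit stage per iteration and exact $z$-updates, that has the following property. For every map $\ell$ from nonempty prefixes to $\{0,1\}$, there is a convex objective $F$ of the form (1), in $(d+1)K+2$ variables, such that quadratic growth holds with $\mu=1/K$, the errors are $\Delta(\tau)=\ell(\tau)$, and*

$$\frac{F(x^K,z^K)-F^*}{F(x^0,z^0)-F^*}=\frac1K\sum_{k=1}^K\ell(\Theta^{1:k})\quad\text{for all }\Theta.$$

On these problems, $\bar R(\Theta)$ is exactly the expected relative optimality gap of the trained scheme.

### 3.1 Empirical risk minimization

*Greedy ERM* minimizes the training error of each stage in turn. It is the training algorithm of Häusner et al. (2026) with exact minimization. *End-to-end ERM* minimizes the final training objective over all weights jointly. Both break ties lexicographically.

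**Proposition 1.** *There is an absolute constant $c>0$ such that the following holds. Let $d\ge5$, let $0<\varepsilon\le1/100$, and let $K$ be a sufficiently large multiple of $1000$. There is a distribution on the problems of Lemma 1 that satisfies Assumption 1 and for which, if $N\le c\,dK/\varepsilon$, both forms of ERM return weights with $\bar R(\Theta)\ge49\varepsilon$ with probability at least $0.9$.*

### 3.2 Randomized greedy training

The linear cost is avoided by sampling each network from a Gibbs distribution.

> **Algorithm 1** (Randomized greedy training)
>
> **Input:** instances $y_1,\dots,y_N$ and parameters $\lambda_1,\dots,\lambda_K>0$.
>
> **For** $k=1,\dots,K$: draw $\Theta^k=\theta$ with probability proportional to $\exp\big(-\lambda_k\sum_{i=1}^N\Delta_{y_i}(\Theta^{1:k-1}\theta)\big)$.
>
> **Output:** $\Theta^{1:K}$.

The subproblem minima cancel in the normalization, so the algorithm uses only objective values.

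**Theorem 1 (Upper bound).** *Let $\varepsilon,\beta\in(0,1)$ and $\Lambda:=\ln(35K/(\varepsilon\beta))$. Suppose that*

$$N\ge\frac{68}{\varepsilon}\sqrt{\Lambda\sum_{k=1}^K(d_k+\Lambda)^2},\qquad\lambda_k=\frac{4(d_k+\Lambda)}{\varepsilon N}.$$

*For every $P$, with probability at least $1-\beta$, the output of Algorithm 1 satisfies*

$$R(\Theta^{1:k})\le2\min_\theta R(\Theta^{1:k-1}\theta)+\varepsilon\quad\text{for all }k\le K.$$

*Remark 1.* The network sizes enter through their Euclidean norm, whereas a union bound over all weights gives their sum. The guarantee concerns the one sequence of weights that is deployed.

Häusner et al. (2026, Theorem 1) prove the following bound. Assume quadratic growth, and let $\alpha>0$ satisfy $\rho:=(1+\alpha)^2/(1+\mu(1+\alpha))<1$. Then the gap after $j$ outer iterations is at most $\rho^j\Phi_0+\frac{1+\alpha}{\alpha}\sum_{i\le j}\rho^{j-i}E_i$. Here $E_i$ is the total error of iteration $i$, and $\Phi_0$ is the initial gap plus $\frac1{2(1+\alpha)}\inf_{z^*}\|B(z^0-z^*)\|^2$. Under Assumption 1, Theorem 1 gives $\mathbb E_yE_i\le6\varepsilon$, which yields the next statement.

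**Corollary 1.** *Assume the conditions of Theorem 1, Assumption 1, and quadratic growth with a common constant. With probability at least $1-\beta$, every trained outer iteration $j$ satisfies*

$$\mathbb E_y\big[F_y(x^j,z^j)-F_y^*\big]\le\rho^j\,\mathbb E_y\Phi_0+\frac{6(1+\alpha)}{\alpha(1-\rho)}\,\varepsilon.$$

## 4 Lower bound

We now show that no training rule improves on Algorithm 1 by more than logarithmic factors.

**Theorem 2 (Lower bound for every training rule).** *There is an absolute constant $c>0$ such that the following holds. Let $0<\varepsilon\le\delta\le1/200$ and $\Gamma:=\log_2(400\delta/\varepsilon)$, and let $d\ge40(\Gamma+\log_2K)$. Suppose that*

$$N\le\frac{c\,d\sqrt K}{\delta\,\Gamma^{3/2}\log_2(2K)}.\tag{3}$$

*For every training rule, there is a distribution on the problems of Lemma 1 that satisfies Assumption 1 with parameter $\varepsilon$ and for which the expected relative optimality gap is $\mathbb E\,\bar R(\Theta)\ge\delta$.*

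Let $N^\star(d,K,\varepsilon)$ be the least $N$ such that every learned scheme has a training rule with $\mathbb E\bar R\le4\varepsilon$ for all $P$ satisfying Assumption 1. Taking $\beta=\varepsilon$ in Theorem 1 and $\delta=5\varepsilon$ in Theorem 2 determines this quantity.

**Corollary 2 (Sample complexity).** *Let $0<\varepsilon\le10^{-3}$, $d\ge440+40\log_2K$ and $\Lambda=\ln(35K/\varepsilon^2)$. For absolute constants $c,C>0$,*

$$c\,\frac{d\sqrt K}{\varepsilon\log_2(2K)}\le N^\star(d,K,\varepsilon)\le C\,\frac{(d+\Lambda)\sqrt{K\Lambda}}{\varepsilon}.$$

*Remark 2.* Drawing weights from a PAC-Bayes posterior is a randomized training rule. Hence no prior, drift penalty or end-to-end fine-tuning removes the factor $\sqrt K$ in the worst case.

The construction has two parts, which we describe next.

### 4.1 Censored instances

Fix integers $K,m,D\ge1$ and numbers $\eta\in(0,1/100]$ and $\pi\in(0,1]$. Put $W:=\sqrt{K\log_2(1/\eta)}$ and fix a cutoff $U\ge2W$.

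A *stack* is a sequence $\sigma=((a_1,c_1),\dots,(a_J,c_J))$ with $0\le J\le K$. Each level consists of an *option* $a_j\in\{1,\dots,m\}$ and a *forecast* $c_j\in\{0,\dots,K\}$. We write $\sigma_j$ for the first $j$ levels and set $c_0=0$.

**Prior.** For each stack $\sigma$ of length less than $K$ and each option $a$, draw $q_{\sigma,a}\sim\mathrm{Beta}(1,D)$ independently. Thus $\Pr(q_{\sigma,a}\ge1-t)=t^D$ for $t\in[0,1]$.

**Arrays.** Given $q$, an *array* consists of independent bits $b_{\sigma,a}\sim\mathrm{Bernoulli}(q_{\sigma,a})$. Along a stack $\sigma$, write

$$b_j:=b_{\sigma_{j-1},a_j},\qquad q_j:=q_{\sigma_{j-1},a_j},\qquad S_j:=\sum_{i\le j}b_i,\qquad\bar S_j:=\sum_{i\le j}q_i.$$

The array is *active* at $\sigma$ if $|S_j-c_j|\le U$ for all $j\le J$. It is *typical* for $\sigma$ if $|S_j-\bar S_j|\le W$ for all $j\le J$. For each fixed stack, an array is typical with probability at least $1-\eta$ (Appendix A).

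**Records.** The *record* of an array lists the bits $b_{\sigma,a}$ only for the stacks $\sigma$ at which the array is active. The distribution $P_q$ returns the record of a random array with probability $\pi$, and a blank instance otherwise.

The quality of a stack is

$$G_q(\sigma):=\sum_{j=1}^J\Pr\nolimits_q\big(\text{the array is active at }\sigma_{j-1}\text{ and }b_j=1\big).$$

**Lemma 2.** *Let $q$ be drawn from the prior, and let any rule choose a stack $\sigma$ from $N$ independent samples of $P_q$. Then*

$$\mathbb E\,G_q(\sigma)\le\frac{K+3\pi NU}{D+1}+\eta K.$$

The idea is as follows. Each time the rule selects a good option, the training records together gain about $D$ more ones than the same number of fresh arrays would. If the forecasts follow the fresh arrays, a training record can absorb an excess of only $O(U)$ before it is censored. If the forecasts follow the training records, the fresh arrays become inactive. Looking ahead does not help, because whether a bit is censored depends only on bits that the rule has already seen.

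### 4.2 Reversible errors

Assumption 1 requires a good next network even after bad choices, so the scheme must be able to retract wrong forecasts. We let the weights of a stage encode either $\mathrm{PUSH}(a,c)$, which appends a level, or $\mathrm{POP}$, which removes the top level if there is one. The stack is initially empty.

At stage $t$, a level $j$ that was pushed at stage $t_j$ has age $A_j:=t-t_j\ge1$. Set $U:=W(\log_2K+6)$ and define success on an array by the following rules.

- **PUSH** succeeds if the new level $J$ has $b_J=1$ and $|S_J-c_J|\le2W$, and every older level has $|S_j-c_j|\le W(\log_2A_j+6)$.
- **POP** succeeds if some level of the stack before the operation has $|S_j-c_j|>W(\log_2A_j+4)$.

The operation is carried out whether or not it succeeds. The two thresholds overlap, which leaves a good operation available at every stage. A rule could try to use the overlap to push and pop indefinitely without learning anything. The dependence on age prevents this: a wrong forecast can be exploited only for a time proportional to the number of failures already incurred.

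## 5 Adaptive data analysis with a public analyst

In adaptive data analysis, a mechanism holds $N$ samples from $P$. An analyst asks for the means of $k$ bounded functions, choosing each after seeing the earlier answers. Lemma 2 shows that the analyst needs no secret to make this hard.

**Theorem 3.** *There are absolute constants $c,k_0>0$ such that the following holds for all $k\ge k_0$ and $\pi\in(0,1]$. There are a finite set $\mathcal Y$, a prior over distributions $P$ on $\mathcal Y$, and fixed queries $\psi_\nu:\mathcal Y\to\{0,1\}$, indexed by binary strings $\nu$ of length less than $k$, with this property. Call $\omega\in\{0,1\}^k$ consistent if, for every $j$,*

$$\omega_j=1\ \Rightarrow\ \mathbb E_P\psi_{\omega_{1:j-1}}\ge\pi/3,\qquad\omega_j=0\ \Rightarrow\ \mathbb E_P\psi_{\omega_{1:j-1}}\le2\pi/3.$$

*Every rule that receives $N\le c\sqrt k/\pi$ samples outputs a consistent string with probability at most $2/5$.*

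Consider the analyst who starts at the empty string, asks $\psi_\nu$, and appends $1$ if the answer is at least $\pi/2$ and $0$ otherwise. Answers with error at most $\pi/6$ produce a consistent string. Therefore, for $\varepsilon\le1/6$, any mechanism that answers all $k$ queries to within $\varepsilon$ with probability $1/2$ needs

$$N=\Omega(\sqrt k/\varepsilon)$$

samples. This holds even if the mechanism knows the prior and the analyst's program and has unlimited computation. Together with Bassily et al. (2016), it shows that the worst-case sample complexity in the model of Elder (2016) is $\tilde\Theta(\sqrt k)$ at constant accuracy.

*Remark 3.* Nissim et al. (2023) show that efficient symmetric attacks with the structure of the earlier ones imply public-key cryptography. There is no conflict with Theorem 3. Our samples have exponential length, and our analyst never has to know the true answer to a query.

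## 6 Learned step sizes

The scheme of Lemma 1 is designed for the proof. For the task of being nearly greedy at every stage, the lower bound also holds for a plain gradient step,

$$x^k=x^{k-1}-\Theta^k\,\nabla_xF_y(x^{k-1},z^{k-1}),\qquad\Theta^k\in\{1,2\},\tag{4}$$

followed by an exact $z$-update.

**Corollary 3.** *There is an absolute constant $c>0$ such that, for $K\ge k_0$, there is a prior over distributions of convex problems (1) with the following properties. Each $f_y$ is $2$-Lipschitz and differentiable at all iterates of (4). Every training rule with $N\le c\sqrt K$ satisfies*

$$R(\Theta^{1:k})\le\min_{\theta\in\{1,2\}}R(\Theta^{1:k-1}\theta)+\tfrac1{384}\quad\text{for all }k\le K$$

*with probability at most $2/5$.*

## 7 Discussion & Conclusion

**Limitations and future work.** The lower bounds are worst-case statements about choosing weights for a given architecture. The hard objectives have exponentially many affine pieces, and they are not hard for unrestricted solvers. Particular families, such as those arising in imaging, may need much less data. Sampling in Algorithm 1 can be expensive for large networks, and we make no claim about its running time.

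The bounds in Corollary 2 differ by logarithmic factors. If the factor $2$ in Theorem 1 is replaced by $1$, the upper bound of Bassily et al. (2016) scales as $1/\varepsilon^2$, while our lower bound scales as $1/\varepsilon$. We do not close that gap.

**Conclusion.** Training $K$ subproblem solvers in sequence costs, up to logarithms, $\sqrt K$ times as much data as training one. Randomized greedy training attains this rate, empirical risk minimization does not, and no other rule does better in the worst case. The cost remains when the prior and the entire training problem are known in advance.

## A Preliminaries

We use four standard facts. The first two are due to Hoeffding (1963).

- If $X$ lies in an interval of length $\lambda$, then $\mathbb Ee^{pX}\le\exp(p\,\mathbb EX+p^2\lambda^2/8)$ for all real $p$.
- For at most $K$ independent variables in $[0,1]$, the probability that some centered partial sum is at least $t>0$ is at most $e^{-2t^2/K}$. The same holds for the lower tail. In particular, an array fails to be typical for a given stack with probability at most $2e^{-2\log_2(1/\eta)}\le\eta$.
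- A $\mathrm{Beta}(1,D)$ prior multiplied by the likelihood $q^h(1-q)^{n-h}$ gives a posterior with mean $(1+h)/(D+1+n)$.
- A sum $S$ of $j$ independent uniform signs satisfies $\Pr(S\ge\sqrt j/2)\ge3/32>1/16$. This follows from symmetry and the Paley–Zygmund inequality for $S^2$, since $\mathbb ES^4\le3j^2$.

## B Analysis of the learned scheme

### B.1 Proof of Lemma 1

**Step 1: The objective.** Let $x=(u,w)\in\mathbb R\times\mathbb R^{(d+1)K}$ and $z\in\mathbb R$. Define $w_\emptyset=0$. Obtain $w_{\tau\theta}$ from $w_\tau$ by prepending $(1,\theta)$ and dropping the last $d+1$ coordinates. Distinct prefixes give distinct binary vectors.

Let $n(\tau)$ count the nonempty prefixes of $\tau$, including $\tau$, at which $\ell=0$. Define

$$\varphi(w):=\min\Big\{K,\ \min_\tau\big[n(\tau)+K\langle\mathbf 1-2w_\tau,\,w-w_\tau\rangle\big]\Big\}.$$

This function is concave. On the unit cube, the inner product equals $\|w-w_\tau\|_1$. Hence $\varphi(w_\tau)=n(\tau)$ and $\varphi(\tfrac12\mathbf 1)=K$. The objective

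$$F(x,z):=2K-2\min\{u,\varphi(w)\}+(u-z)^2$$

is convex, has the form (1) with $Ax=\sqrt2u$ and $Bz=-\sqrt2z$, and has $F^*=0$.

**Step 2: The scheme.** Start at zero. A stage with weights $\theta$ updates $w$ by the shift above, which is an affine layer with a learned bias. It then minimizes over the scalar $u$, which projects $\varphi(w)$ onto $[z,z+1]$. The exact $z$-update sets $z=u$. By induction, $u^k=z^k=n(\Theta^{1:k})$.

**Step 3: Errors and growth.** At the start of each stage, $z\le K-1$, so the minimum of the $x$-subproblem is $2K-2z-1$. The stage attains this value if $\ell=0$, and the value $2K-2z$ if $\ell=1$. Thus $\Delta=\ell$. The initial gap is $2K$ and the final gap is $2(K-n(\Theta))$, which gives the stated ratio.

Finally, there is a minimizer with $z^*=K$. For $t:=K-z\in[0,K]$,

$$F(x,z)\ge\min_u\big[2(K-u)_++(u-z)^2\big]\ge t^2/K,$$

because the minimum equals $t^2$ for $t\le1$ and $2t-1$ otherwise. This is quadratic growth with $\mu=1/K$. ∎

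### B.2 Proof of Proposition 1

**Step 1: The distribution.** Write $K=1000T$ and $\pi=100\varepsilon$. By Lemma 1, it suffices to specify where an instance *fails*, meaning $\ell=1$. With probability $1-\pi$, the instance never fails. Otherwise it is *hard*: it has a uniformly random group in $\{1,\dots,100\}$ and independent uniform signs $s_{k,\theta}$. The stages come in three phases.

1. Each group has $T$ stages. At such a stage $k$ with weights $\theta$, an instance fails exactly if it belongs to that group and $s_{k,\theta}=-1$. A hard instance is *marked* if the $T$ signs selected in its own group's stages sum to at least $5\sqrt T$.
2. Each group has $4T$ stages, at which exactly its unmarked instances fail.
3. In the last $500T$ stages, the lexicographically last weight fails exactly on the marked instances. Every other weight fails exactly on the unmarked hard instances.

For fixed weights, a fresh hard instance is marked with probability at most $e^{-12.5}$. At every stage, some weight therefore has risk at most $\pi/100=\varepsilon$. A sequence that avoids the last weight throughout phase 3 has $\bar R\ge\frac\pi2(1-e^{-12.5})\ge49\varepsilon$.

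**Step 2: Greedy ERM marks its training data.** With probability at least $0.95$, the number $n$ of hard training instances is at most $20\pi N$. For small $c$ and large $K$, we then have

$$T\ge3200\max\{1,\,n/\lfloor d/5\rfloor\}.$$

If $n=0$, tie-breaking makes both rules avoid the last weight. Otherwise, condition on the groups and consider a group with $n'\ge1$ training instances. In each of its phase 1 stages, greedy ERM maximizes a sum of $n'$ signs over $2^d$ independent candidates.

Put $r=\min\{n',\lfloor d/5\rfloor\}$ and split the signs into $r$ blocks of size at least $n'/(2r)$. By Appendix A, each candidate has sum at least $\sqrt{n'r/8}$ with probability at least $2^{-4r}$. With probability at least $1/2$, some candidate other than the first reaches this value. On the complementary event, bound the maximum from below by the first candidate, which is independent of that event and has mean zero. The expected maximum is therefore at least $\sqrt{n'r/32}$.

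By symmetry, the selected sign of each training instance has mean at least $\sqrt{r/(32n')}\ge10/\sqrt T$. These signs are independent across stages. Each hard training instance is thus unmarked with probability at most $e^{-12.5}$. By Markov's inequality, the unmarked fraction is at most $10^{-3}$ with probability at least $0.99$.

**Step 3: Both rules fail.** On this event, greedy ERM avoids the last weight in phase 3. Its average number of failures on hard training instances is at most $T+504T/1000<2T$.

Any sequence that leaves at least half of these instances unmarked averages at least $2T$ failures in phase 2 alone. End-to-end ERM therefore marks more than half of them. Since a choice in phase 3 affects only its own stage, it also avoids the last weight there. ∎

### B.3 Proof of Theorem 1

Let $\mathbb Q$ be the law of the output given the data. Let $\mathbb Q_i$ be its law when $y_i$ is omitted from all sums. The assumption on $N$ gives $v:=\sum_k\lambda_k^2\le1/(288\Lambda)$.

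**Step 1: Stability.** Let $(\mathbb A,\mathbb B)$ be $(\mathbb Q,\mathbb Q_i)$ or $(\mathbb Q_i,\mathbb Q)$. We claim that, for every function $h$ of the weights with values in $[0,1]$,

$$\mathbb E_{\mathbb A}h\le e^{1/12}\,\mathbb E_{\mathbb B}h+e^{-\Lambda}.\tag{5}$$

Write $Z=d\mathbb A/d\mathbb B=\exp(\sum_kX_k)$, where $X_k$ is the log-ratio of the conditional probabilities at stage $k$. Given the past, $X_k$ lies in an interval of length $\lambda_k$. Its conditional mean under $\mathbb B$ is nonpositive by Jensen's inequality. Hence $\mathbb E_{\mathbb B}Z^p\le e^{p^2v/8}$ for $p\ge0$. With $p=1/(12v)\ge1$,

$$\mathbb A(Z>e^{1/12})\le e^{-p/12}\,\mathbb E_{\mathbb B}Z^{p+1}\le e^{p^2v/2-p/12}=e^{-1/(288v)}\le e^{-\Lambda}.$$

This proves (5).

**Step 2: From the sample to the population.** Let $a(y,\Theta),b(y,\Theta)\in[0,1]$ satisfy $\mathbb E_ya\le e^{-1/3}\mathbb E_yb$ for every $\Theta$. Put $a_i=a(y_i,\Theta)$, $b_i=b(y_i,\Theta)$, $V=\sum_i(a_i-b_i)$ and $t=\varepsilon N/8$. We claim that

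$$\Pr(V\ge t)\le17e^{-\Lambda}/\varepsilon.\tag{6}$$

Let $V_i$ be the sum without its $i$th term, and let $\chi(s)=\min\{1,e^{(s-t)/12}\}$. The ratio $\chi(V)/\chi(V_i)$ lies in $[e^{-1/12},e^{1/12}]$. Write $\mathbb E'$ for expectation when $\Theta$ is drawn from $\mathbb Q_i$. By (5),

$$\mathbb E[a_i\chi(V)]\le e^{1/6}\,\mathbb E'[a_i\chi(V_i)]+e^{1/12-\Lambda},\qquad\mathbb E[b_i\chi(V)]\ge e^{-1/6}\big(\mathbb E'[b_i\chi(V_i)]-e^{-\Lambda}\big).$$

Under $\mathbb E'$, the instance $y_i$ is independent of $(\Theta,V_i)$. Therefore $\mathbb E'[a_i\chi(V_i)]\le e^{-1/3}\mathbb E'[b_i\chi(V_i)]$. Subtracting and summing over $i$ gives $\mathbb E[V\chi(V)]\le2Ne^{-\Lambda}$.

For all real $s$, we have $s\chi(s)\ge t\,\mathbf 1[s\ge t]-5e^{-t/12}$. Hence

$$\Pr(V\ge t)\le\frac{2Ne^{-\Lambda}+5e^{-t/12}}{t}.$$

Since $t\ge8.5\Lambda^{3/2}\ge12\Lambda$, this gives (6).

**Step 3: Combination.** Fix $k$. Let $\theta^*$ be the first minimizer of $R(\Theta^{1:k-1}\theta)$, which is a function of $\Theta$. Write $R_k$ and $R_k^*$ for the risks of $\Theta^{1:k}$ and $\Theta^{1:k-1}\theta^*$, and $\hat R_k$ and $\hat R_k^*$ for their training averages.

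Apply (6) to $(a,b)=(e^{-1/3}R_k,\ \Delta_y(\Theta^{1:k}))$ and to $(a,b)=(e^{-1/3}\Delta_y(\Theta^{1:k-1}\theta^*),\ R_k^*)$. Outside the two exceptional events,

$$R_k\le e^{1/3}(\hat R_k+\varepsilon/8),\qquad\hat R_k^*\le e^{1/3}(R_k^*+\varepsilon/8).$$

The Gibbs distribution gives $\hat R_k\le\hat R_k^*+\varepsilon/4$, except with probability $2^{d_k}e^{-\lambda_k\varepsilon N/4}\le e^{-\Lambda}$. Since $e^{2/3}<2$, the three inequalities imply $R_k\le2R_k^*+\varepsilon$. The total failure probability over all stages is at most $35Ke^{-\Lambda}/\varepsilon=\beta$. ∎

## C Analysis of the lower bound

### C.1 Proof of Lemma 2

Condition on the samples and on the randomness of the rule. This fixes the stack $\sigma$, and we may assume that its length $J$ is positive. Let $n$ be the number of samples that are not blank.

**Step 1: The posterior is a product.** Suppose an array is active at a stack. Whether it is active at a one-level extension is determined by its bits at that stack and at the prefixes of that stack, all of which are recorded. By induction on the length, an array has a given record if and only if it agrees with all bits listed in that record.

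The likelihood of a record is therefore the product of $q_{\sigma',a}^{\,b}(1-q_{\sigma',a})^{1-b}$ over its listed bits $b=b_{\sigma',a}$. It follows that the coordinates of $q$ are independent under the posterior.

Let $I_j$ be the set of training records active at $\sigma_{j-1}$. Use a superscript $i$ for the bits and sums of record $i$. The posterior mean of $q_j$ is

$$\hat q_j=\frac{1+\sum_{i\in I_j}b_j^i}{D+1+|I_j|}.$$

Rearranging gives

$$(D+1)\hat q_j-1=\sum_{i\in I_j}(b_j^i-\hat q_j).\tag{7}$$

After averaging over the posterior, the bits $b_1,\dots,b_J$ of a fresh array are independent with means $\hat q_1,\dots,\hat q_J$. Put $\hat S_j:=\sum_{i\le j}\hat q_i$.

**Step 2: Levels up to the first bad forecast.** Let $T$ be the first $j$ with $|\hat S_j-c_j|>U+W$, or $T=J$ if there is none. For a record $i$, the levels $j\le T$ with $i\in I_j$ form an interval $\{1,\dots,T_i\}$.

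At level $T_i-1$, the record is within $U$ of the forecast, and $\hat S$ is within $U+W$ of it. One further level changes their difference by at most one. Thus

$$S^i_{T_i}-\hat S_{T_i}\le2U+W+1\le3U.$$

Summing (7) over $j\le T$ yields

$$(D+1)\hat S_T-T=\sum_i\big(S^i_{T_i}-\hat S_{T_i}\big)\le3nU.$$

The levels $j\le T$ therefore contribute at most $\hat S_T\le(K+3nU)/(D+1)$ to the conditional expectation of $G_q(\sigma)$.

**Step 3: The remaining levels.** Suppose $T<J$. A fresh array that is active at $\sigma_{j-1}$ for some $j>T$ has $|S_T-c_T|\le U$, and hence $|S_T-\hat S_T|>W$. By Hoeffding's inequality, this has probability at most $\eta$. These levels contribute at most $\eta K$.

Taking expectations and using $\mathbb En=\pi N$ completes the proof. ∎

### C.2 Proof of Theorem 2

The proof has five steps. We define the instances, verify Assumption 1, bound the number of pops, relate the risk to $G_q$, and apply Lemma 2.

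**Step 1: The instances.** Use the construction of Section 4 with

$$\pi=200\delta,\qquad\eta=\frac{\varepsilon}{400\delta}=2^{-\Gamma},\qquad m=2^{\lfloor d/2\rfloor},\qquad D=\Big\lfloor\frac d{4\Gamma}\Big\rfloor\ge10.$$

There are $m(K+1)<2^d$ pushes. Assign one weight to each of them, and let all other weights encode POP.

Success depends on an array only through its record. If the array is active at the current stack, all bits used in the two rules are recorded. If it is inactive, some level deviates by more than $U$, so every push fails and POP succeeds.

For a record $y$, let $\ell_y(\tau)$ indicate that the last operation of $\tau$ fails. For the blank instance, let $\ell_y=0$. Lemma 1 turns these tables into convex problems. Each problem is a function of its record, so we may give the records themselves to the training rule.

**Step 2: Assumption 1 holds.** Let $\mathcal E$ be the event that every stack of length less than $K$ has an option $a$ with $q_{\sigma,a}\ge1-\eta$. There are at most $2^{dK}$ such stacks. The assumption on $d$ gives $m\eta^D\ge2^{d/4-1}\ge2dK$. Hence

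$$\Pr(\mathcal E^c)\le2^{dK}e^{-2dK}\le1/100.$$

Fix $q\in\mathcal E$ and any prefix of weights of length less than $K$. Call $u_j:=|\bar S_j-c_j|$ the *offset* of level $j$ of the current stack. There are two cases.

- Some level has $u_j>W(\log_2A_j+5)$. Then POP succeeds on every typical array.
- No level does. Push an option with $q_{\sigma,a}\ge1-\eta$, and take as forecast the integer nearest to the new value of $\bar S$. This succeeds on every array that is typical for the extended stack and has new bit $1$.

In both cases, the risk is at most $2\eta\pi=\varepsilon$.

**Step 3: Pops are paid for by failures.** Fix $q$ and a full sequence of weights. Call a stage *cheap* if it fails on a random array with probability at most $1/2$, and *costly* otherwise. Let $C$ be the number of costly stages.

A cheap stage succeeds on some array that is typical for the longer of the stacks before and after that stage. This gives three facts.

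1. A level created by a cheap push has offset at most $3W$.
2. At a cheap push, every older level has $u_j\le W(\log_2A_j+7)$.
3. At a cheap pop, some level has $u_j>W(\log_2A_j+3)$.

Consider a cheap pop at stage $t$. Take a level as in fact 3, created at stage $t_0$, and let $A=t-t_0$. Its offset exceeds $3W$, so the push at $t_0$ was costly by fact 1. For $t_0<t'\le t_0+A/16$, its offset exceeds

$$W(\log_2A+3)\ge W\big(\log_2(t'-t_0)+7\big),$$

so a push at $t'$ is costly by fact 2.

Thus all pushes in the interval $[t_0,\,t_0+\lfloor A/16\rfloor]$ are costly. The level remains on the stack throughout this interval, so pushes outnumber pops there. The interval contains at least $(A+1)/16$ stages. Consequently, at least a fraction $1/32$ of the stages in $[t_0,t]$ are costly.

Select such an interval $[t_0,t]$ for the last cheap pop. Then select one for the last cheap pop before $t_0$, and continue in this way. The selected intervals are disjoint, contain all cheap pops, and have total length at most $32C$. Including the costly ones, there are at most $33C$ pops.

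**Step 4: From the risk to the final stack.** Let $\sigma$ be the final stack. Let $L$ be the expected number of failures on a random array, so that $\bar R=\pi L/K$ and $C\le2L$.

Every stage is a pop, a push that is later removed, or the push of a level of $\sigma$. The first two kinds account for at most $66C$ stages. The push of level $j$ of $\sigma$ succeeds only if the array is active at $\sigma_{j-1}$ and $b_j=1$. Counting expected successes gives

$$K-L\le66C+G_q(\sigma)\le132L+G_q(\sigma).$$

Therefore

$$\bar R(\Theta)\ge\frac\pi{133}\Big(1-\frac{G_q(\sigma)}K\Big).\tag{8}$$

**Step 5: Conclusion.** The final stack is a function of the output of the training rule, so Lemma 2 applies. Since $D+1\ge\max\{11,\,d/(4\Gamma)\}$,

$$\frac{\mathbb E\,G_q(\sigma)}K\le\frac1{11}+\frac1{400}+\frac{2400\,\delta N\,\Gamma^{3/2}(\log_2K+6)}{d\sqrt K}.$$

With $c=1/144000$ in (3), the last term is at most $1/10$, and the sum is at most $0.194$. Because $\Pr(\mathcal E)\ge0.99$, some $q\in\mathcal E$ has $\mathbb E[G_q(\sigma)\mid q]\le K/5$. For this $q$, Assumption 1 holds by Step 2, and (8) gives

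$$\mathbb E\bar R(\Theta)\ge\frac{4\pi}{665}\ge\frac{\pi}{200}=\delta.\qquad∎$$

## D Public analysts and step sizes

### D.1 Proof of Theorem 3

Use Section 4.1 with $K=\lfloor k/k_0\rfloor$, $m=k$, $D=19$, $\eta=1/100$ and $U=3W$. All queries vanish on the blank instance.

**Step 1: The queries.** A binary string builds a stack as follows. Suppose the current stack $\sigma$ has length $J<K$.

- First comes the *forecast query* $\mathbf 1[\text{active at }\sigma,\ S_J>c_J]$. If the next bit of the string is $e$, set $c_{J+1}=c_J+e$.
- Then come the *option queries* $\mathbf 1[\text{active at }\sigma,\ b_{\sigma,a}=1]$ for $a=1,2,\dots$. At the first $a$ for which the string has bit $1$, push $(a,c_{J+1})$.

Once the stack has length $K$, all further queries are zero. Every query is a function of the record and does not depend on $q$.

**Step 2: Consistent strings have accurate forecasts.** We show by induction that $|\bar S_j-c_j|\le W+1$ along a consistent string. If this holds up to level $J$, every array typical for $\sigma$ is active at $\sigma$.

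If $\bar S_J-c_J>W$, the forecast query has mean at least $0.99\pi$, which forces $e=1$. If $\bar S_J-c_J<-W$, it has mean at most $0.01\pi$, which forces $e=0$. The next difference is $\bar S_J-c_J+q_{J+1}-e$. It lies in $[-W-1,W+1]$ in these two cases and also when $|\bar S_J-c_J|\le W$.

In particular, an option query along a consistent string has mean at least $0.99\pi q_{\sigma,a}$. It can receive bit $0$ only if $q_{\sigma,a}<3/4$.

**Step 3: Consistent strings complete the stack.** A string of length $k$ that does not complete the stack contains at most $2K$ ones. It rejects at least $k-2K$ distinct pairs $(\sigma,a)$. A union bound shows that the prior probability that some such string is consistent is at most

$$\Big(\frac{\mathrm e k}{2K}\Big)^{2K}\big(1-4^{-19}\big)^{k-2K}.$$

Since $k/K\ge k_0$, this is at most $1/10$ when $k_0$ is large enough.

**Step 4: Conclusion.** Let $\sigma$ be the stack built by the output string. For a small absolute constant $c$, Lemma 2 gives

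$$\frac{\mathbb E\,G_q(\sigma)}K\le\frac1{20}+\frac1{100}+\frac{9\pi NW}{20K}\le\frac1{10}.$$

A consistent string that completes the stack has $G_q(\sigma)\ge K/3$. By Markov's inequality, this occurs with probability at most $3/10$. Adding the probability from Step 3 gives $2/5$. ∎

### D.2 Proof of Corollary 3

Take Theorem 3 with $k=K$ and $\pi=1$, and identify the step size $\theta$ with the bit $\theta-1$. Define $\ell_y(\tau1)=\psi_\tau(y)$ and $\ell_y(\tau2)=1-\psi_\tau(y)$. If each choice minimizes $\mathbb E\ell_y$ to within $1/3$, the resulting string is consistent. It therefore suffices to construct problems for which

$$\Delta_y(\tau)=\tfrac14+\tfrac1{128}\,\ell_y(\tau).\tag{9}$$

**Step 1: The objective.** Let $\gamma=1/4$. Take orthonormal vectors $e$, $e'_0,\dots,e'_K$, and $e_\nu$ for all $\nu\in\{1,2\}^{\le K}$. Set $h_\emptyset=e_\emptyset+e_0'$, $x_\emptyset=0$ and $\phi_\emptyset=\gamma^2$. For the other prefixes, set

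$$h_{\tau\theta}=e_{\tau\theta}+e'_{|\tau|+1}-\gamma^2\big(\theta-\tfrac12\big)e_\tau,\qquad x_{\tau\theta}=x_\tau-\theta(h_\tau-\gamma e),\qquad\phi_{\tau\theta}=\gamma^2(\theta+r_{\tau\theta}),$$

where $r_{\tau\theta}=\ell_y(\tau\theta)/8-\theta^2/16\in[-1/4,1/16]$. With $H_\nu(x)=\phi_\nu+\langle h_\nu,x-x_\nu\rangle$, define

$$f_y(x)=\max\big\{0,\max_\nu H_\nu(x)\big\}-\gamma\langle e,x\rangle,\qquad F_y(x,z)=f_y(x)+\tfrac1{16}(\langle e,x\rangle-z)^2+(z-K)_+.$$

This is a convex problem of the form (1), and $f_y$ is $2$-Lipschitz.

**Step 2: Only $H_\omega$ attains the maximum at $x_\omega$.** We have $H_\omega(x_\omega)=\phi_\omega\ge\frac34\gamma^2>0$.

The $e'_j$-coordinate of $x_\omega$ is at most $-1$ if $|\omega|>j$, and zero otherwise. Its $e_\tau$-coordinate lies in $[-2,0]$, vanishes unless $\omega$ strictly extends $\tau$, and equals $-\theta$ if $\omega=\tau\theta$. For $\nu\ne\omega$, there are three cases.

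- If $|\omega|>|\nu|$, then $H_\nu(x_\omega)\le\phi_\nu-1+\gamma^2/2<0$.
- If $\nu=\tau\theta$ and $\omega=\tau\theta'$, then $H_\nu(x_\omega)=\gamma^2(\theta'-\frac12+r_\nu)<\phi_\omega$.
- Otherwise, writing $\nu=\tau\theta$, we have $H_\nu(x_\omega)=\gamma^2\big(\theta(\frac32-\theta)+r_\nu\big)\le\frac9{16}\gamma^2<\phi_\omega$.

Hence $f_y$ is differentiable at $x_\omega$, with gradient $h_\omega-\gamma e$.

**Step 3: The errors.** Start at zero. By induction, the scheme (4) with weights $\tau$ reaches $x=x_\tau$ and $z=\langle e,x_\tau\rangle\le K/2$. At this $z$,

$$F_y(x_{\tau\theta},z)=\phi_{\tau\theta}-\gamma z-\gamma^2\theta+\frac{\gamma^2\theta^2}{16}=-\gamma z+\frac{\gamma^2}{8}\,\ell_y(\tau\theta).$$

The maximum in $f_y$ can be made zero by moving along $-\sum_je'_j$, which does not change $\langle e,x\rangle$. Minimizing the remaining terms gives $\min_xF_y(x,z)=-\gamma z-4\gamma^2$. The difference of the two values is (9). ∎
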